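\documentclass[12pt,twoside,pra,aps,amssymb,amsfonts,amsmath,tightenlines]{revtex4}

\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof.]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\Box$\end{trivlist}}

\newcommand{\re}{{\rm e}}
\newcommand{\rd}{{\rm d}}
\newcommand{\ri}{{\rm i}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\RR}{{\mathbb R}}

\begin{document}

\title{Kalman filtering with L\'evy information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A L\'evy information process carries a signal by means of a random Esscher transformation of
a L\'evy noise. We allow the signal to vary in time, and determine when the optimal filter is
linear in the observations. The noise is any real L\'evy process with jumps and exponential
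moments. The signal is c\`adl\`ag and continuous in probability, and a linear filter is
understood to have $C^2$ coefficients and positive gain. If the domain of the L\'evy exponent
is not open, no linear filter exists. If it is open, every linear filter is a first-order
Kalman recursion and determines the law of the signal, which is Markov. A given recursion
occurs if and only if an explicit function is of L\'evy-Khintchine type. It follows that the
signal cannot move if the noise has jumps of both signs, or has a Brownian part. For Poisson,
gamma, negative binomial and compound Poisson-gamma noise, by contrast, exponential smoothing
with any time constant is exactly optimal for a suitable signal. For tempered L\'evy densities
that are $O(1/|z|)$ at the origin, we find precisely which noise types admit a moving signal
with a linear filter.
\end{abstract}

\maketitle

\section{Introduction}

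\noindent The filters of Wiener (1949) and of Kalman \& Bucy (1961) estimate a moving signal by
a weighted average of past observations. When signal and noise are Gaussian, this average is
the conditional expectation, and no nonlinear device can improve on it. The same averages are
routinely applied to counts, insurance claims and other data that arrive in jumps. The usual
justification, as in Muth's (1960) account of exponential smoothing, is that they are best
among linear estimates. One would like to know when they are best among all estimates.

A natural setting for this question is the theory of L\'evy information of Brody, Hughston \&
Yang (2013). There a noise type is a L\'evy exponent $\psi$, and a message $X$ acts on the noise
by an Esscher transformation, so that the observed process $\{\xi_t\}$ grows at the mean rate
$Y=\psi'(X)$. These authors treat a message that is fixed in time. They construct information
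processes for seven noise types, and notice that for gamma noise a particular prior makes the
estimate of $Y$ linear in $\xi_t$. This is an instance of the linearity associated with
conjugate priors (Jewell 1974, Diaconis \& Ylvisaker 1979). The problem solved by Kalman and
Bucy for Brownian noise, in which the signal moves, lies outside their analysis.

In discrete time there is a long tradition of models whose posterior distribution remains
conjugate, going back to Bather (1965). Often the evolution of the posterior is postulated
through a discounting rule (Smith 1979; see also Hansen \& Tong 2026), or is obtained from a
state equation that depends on past observations (Harvey \& Fernandes 1989, Ahn \textit{et
al}.~2023). Exact models are known for gamma observations (Smith \& Miller 1986, Shephard 1994),
and Runggaldier \& Spizzichino (2001) obtain sufficient conditions for finite-dimensional
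filters by use of Laplace transforms. In continuous time the closest result is that of Petrillo
(2026), who proves that a stationary Hawkes process with a continuous nonzero kernel is a Cox
process exactly when the kernel is exponential. In our language, this settles the stationary
problem for Poisson noise, under weaker regularity assumptions than ours. His argument rests on
explicit gamma moments.

Our aim is to solve the problem for every one-dimensional noise type with jumps, and for
coefficients that may depend on time. We assume that the signal is c\`adl\`ag and continuous in
probability, and that the filter has $C^2$ coefficients and positive gain. No Markov property,
stationarity or state equation is assumed.

The results can be summarised as follows. A linear filter can exist only if the domain of
$\psi$ is open. It must then take the form
\begin{equation}
\rd \hat Y_t=(\alpha_t-\beta_t\hat Y_t)\,\rd t+\tau_t^{-1}(\rd\xi_t-\hat Y_t\,\rd t).
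\label{kalman}
\end{equation}
Thus the higher-order filters of the Gaussian theory have no counterpart in the presence of
jumps. The recursion (\ref{kalman}) is the optimal filter for some signal if and only if, at
each time, the function
\begin{equation}
y\mapsto\Big[(1-\dot\tau_t)\frac{\partial}{\partial\tau}
-(\alpha_t-\beta_t y)\frac{\partial}{\partial y}\Big]
\ln\int \re^{\tau(xy-\psi(x))}\,\rd x\;\Big|_{\tau=\tau_t}
\label{introG}
\end{equation}
is of L\'evy-Khintchine type. The signal is then unique in law, and we construct it. For
Brownian noise the second derivative of (\ref{introG}) expresses the Riccati equation, so the
criterion can be regarded as the form which that equation takes for L\'evy noise. The criterion
separates the familiar noise types sharply. Poisson, gamma and negative binomial noise have a
full supply of Kalman filters. Variance gamma noise, like any noise with jumps of both signs,
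allows a linear filter only for a signal that stands still. Inverse Gaussian and normal inverse
Gaussian noise allow none.

The paper is arranged as follows. Section~\ref{sec:2} contains the definitions and an estimate
for conjugate distributions. In Section~\ref{sec:3} we prove the characterisation of linear
filters, Theorem~\ref{th:1}, and the obstruction for two-sided noise and jump diffusions,
Theorem~\ref{th:2}. In Section~\ref{sec:4} we work out examples, and in Theorem~\ref{th:3} we
decide the existence question throughout a nonparametric class of tempered noise types.

\section{L\'evy information with a moving signal}
\label{sec:2}

\noindent Let $\psi$ be the exponent of a real L\'evy process, called the fiducial process, with
Gaussian coefficient $q\geq0$ and L\'evy measure $\nu$. Let $A\subset\RR$ be the interval on
which $\psi$ is finite, and put $\psi=+\infty$ elsewhere. We assume that $0$ lies in the
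interior $A^\circ$. This can be arranged by an Esscher transformation whenever $A\neq\{0\}$. On
$A^\circ$ we have
\begin{equation}
\psi''(x)=\int\re^{xz}\sigma_0(\rd z),\qquad \sigma_0(\rd z)=q\,\delta_0(\rd z)+z^2\nu(\rd z).
\label{sigma0}
\end{equation}
We write $J=\psi'(A^\circ)$, and $I$ for the inverse of $\psi'$. Except in Example~1, we assume
throughout that $\nu\neq0$.

\begin{definition}
A signal is a process $\{X_t\}_{t\geq0}$, continuous in probability, with c\`adl\`ag paths whose
values and left limits lie in $A^\circ$, such that $Y_t=\psi'(X_t)$ is integrable for each $t$.
The information process $\{\xi_t\}$ carrying the signal starts at zero and, given the whole
path of the signal, has independent increments with exponent $\psi(X_t+\cdot\,)-\psi(X_t)$ at
time $t$.
\end{definition}

Equivalently, let $\{\xi_t\}$ be a fiducial process independent of the signal under a measure
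$\PP_0$. The physical measure $\PP$ then has density
\begin{equation}
\rho_T=\exp\Big(\int_0^T X_{t-}\,\rd\xi_t-\int_0^T\psi(X_t)\,\rd t\Big)
\label{rho}
\end{equation}
up to time $T$. For a constant signal this is the construction of Brody \textit{et al}.~(2013).
Let $\{{\mathcal F}_t\}$ be the filtration of $\{\xi_t\}$, and put
$\hat Y_t=\EE[Y_t\,|\,{\mathcal F}_t]$.

\begin{definition}
The signal has a linear filter if for each $t\geq0$ we have, almost surely,
\begin{equation}
\hat Y_t=\mu(t)+\int_0^t k(t,s)\,\rd\xi_s,
\label{linear}
\end{equation}
where $\mu$ and $k$ are deterministic $C^2$ functions on $\{t\geq0\}$ and $\{0\leq s\leq t\}$,
and the gain $k(t,t)$ is positive.
\end{definition}

By a \textit{Kalman recursion} we mean an equation (\ref{kalman}) with deterministic
coefficients $\alpha,\beta\in C^1$ and $0<\tau\in C^2$, and a deterministic initial value
$\hat Y_0\in J$. Its solution is of the form (\ref{linear}). We call the recursion
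\textit{realised} if its solution is the filter of some signal. In terms of
$\theta_t=\tau_t\hat Y_t$ it reads
\begin{equation}
\rd\theta_t=\rd\xi_t+(r_t-c_t\theta_t)\,\rd t,\qquad
a_t=1-\dot\tau_t,\quad c_t=\beta_t+a_t/\tau_t,\quad r_t=\tau_t\alpha_t .
\label{theta}
\end{equation}

Suppose that $A$ is open, so that $\psi\to\infty$ at any finite endpoint. The conjugate
distributions are
\begin{equation}
\pi_{\tau,\theta}(\rd x)=\frac{\re^{\theta x-\tau\psi(x)}}{Z(\tau,\theta)}\,\rd x,\qquad
Z(\tau,\theta)=\int_A\re^{\theta x-\tau\psi(x)}\,\rd x,\qquad K=\ln Z .
\end{equation}
For $\tau>0$ the integral is finite exactly when $\theta\in\tau J$. We write
$\langle\,\cdot\,\rangle$ for averages under $\pi_{\tau,\theta}$, and use subscripts for partial
derivatives of $Z$ and $K$. Differentiation and integration by parts give
\begin{equation}
K_\theta=\langle x\rangle,\qquad K_\tau=-\langle\psi\rangle,\qquad
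\tau\langle\psi'\rangle=\theta,\qquad \tau\langle x\psi'\rangle=\theta K_\theta+1 .
\label{parts}
\end{equation}
With each Kalman recursion we associate the functions
\begin{equation}
G_t(\theta)=a_tK_\tau(\tau_t,\theta)+(c_t\theta-r_t)K_\theta(\tau_t,\theta),
\qquad\theta\in\tau_tJ .
\label{G}
\end{equation}
This is (\ref{introG}) written in the variable $\theta=\tau_ty$.

A function $G$ on an open interval is of \textit{L\'evy-Khintchine type} if
$G''(\theta)=\int\re^{\theta w}\sigma(\rd w)$ for a positive measure $\sigma$, possibly zero. By
the L\'evy-Khintchine formula, this means that $G(\theta+\cdot\,)-G(\theta)$ is the cumulant
function of an infinitely divisible law. We use two standard facts about Laplace transforms of
positive measures (Widder 1941). A finite pointwise limit of such transforms on an open
interval is again one. If a real-analytic function on an interval is such a transform on a
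subinterval, then it is one throughout.

Nothing is affected by reversing the signs of $\xi$ and $X$. Nor is anything affected by
subtracting a drift $y_0t$ from $\xi_t$. This replaces $\psi(x)$ by $\psi(x)-y_0x$, $\theta_t$
by $\theta_t-\tau_ty_0$, and $r_t$ by $r_t+(a_t-c_t\tau_t)y_0$, and leaves the value of
(\ref{G}) unchanged. Until the end of Section~\ref{sec:3} we therefore assume that
\begin{equation}
\nu\big((0,\infty)\big)>0\quad{\rm and}\quad\psi'(0)=0,\quad{\rm so\ that}\quad\psi\geq0 .
\end{equation}
The letter $C$ denotes positive constants that may change from line to line.

\begin{proposition}
\label{p:est}
Let $A$ be open. Then $J\supset[0,\infty)$, and $yI'(y)$ is bounded for $y>0$. As
$\theta\to\infty$, locally uniformly in $\tau>0$,
\begin{equation}
K_\theta=I(\theta/\tau)+O(\theta^{-1/2}),\qquad K_\tau=-\psi(I(\theta/\tau))+O(\theta^{1/2}).
\end{equation}
\end{proposition}

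\begin{proof}
Choose $z_0>0$ with $\sigma_0([2z_0,\infty))>0$. For $x\geq0$,
\[
\psi'(x)=\int\frac{\re^{xz}-1}{z}\,\sigma_0(\rd z)
\leq \frac{\psi''(x)}{z_0}+x\re^{z_0x}\sigma_0(\RR)\leq C\psi''(x).
\]
Since $\psi'<0$ for $x<0$, there is a $\gamma>0$ such that $\psi''\geq\gamma\psi'$ on $A$. The
first two assertions follow. Put $x_*=I(\theta/\tau)$ and $w=x-x_*$. As
$\re^{-\gamma x}\psi'(x)$ is nondecreasing, (\ref{parts}) gives
\[
1=\langle w(\tau\psi'-\theta)\rangle\geq\theta\langle w(\re^{\gamma w}-1)\rangle
\geq C^{-1}\theta\,\langle\min(w^2,|w|)\rangle .
\]
Hence $\langle|w|\rangle=O(\theta^{-1/2})$, which is the estimate for $K_\theta$. By convexity,
$0\leq\tau\psi(x)-\tau\psi(x_*)-\theta w\leq w(\tau\psi'(x)-\theta)$. Averaging gives the
estimate for $K_\tau$.
\end{proof}

In particular, for large $y$ we have $I(y)=O(\ln y)$ and $I(2y)-I(y)=O(1)$, and $\psi\circ I$
is Lipschitz on $[0,\infty)$.

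\section{Properties of linear filters}
\label{sec:3}

\noindent Our main results are the following.

\begin{theorem}
\label{th:1}
Let the noise type have jumps. If $A$ is not open, no signal has a linear filter. If $A$ is
open, then:
\begin{itemize}
\item[\rm(i)] every linear filter is the solution of a Kalman recursion;
\item[\rm(ii)] a Kalman recursion is realised if and only if $G_t$ is of L\'evy-Khintchine type
for every $t\geq0$;
\item[\rm(iii)] the signal realising a given recursion is unique in law and is Markov, the
conditional law of $X_t$ given ${\mathcal F}_t$ is $\pi_{\tau_t,\theta_t}$, and
$Y_t-\int_0^t(\alpha_s-\beta_sY_s)\,\rd s$ is a martingale in the filtration of the signal.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{th:2}
Suppose that the noise has jumps of both signs, or has both jumps and a Brownian part. Then a
signal has a linear filter if and only if $A$ is open and the signal is constant in time with a
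conjugate distribution $\pi_{\tau_0,\theta_0}$. In that case
$\hat Y_t=(\theta_0+\xi_t)/(\tau_0+t)$.
\end{theorem}

In Propositions~\ref{p:fac}--\ref{p:str} we consider a signal with a linear filter, and we set
\[
\tau_t=1/k(t,t),\qquad a_t=1-\dot\tau_t,\qquad\kappa(t,s)=\tau_tk(t,s),\qquad
\bar\theta_t=\tau_t\mu(t).
\]
Let $\QQ_t$ be the probability measure with $\PP$-density proportional to
$\exp(-\int_0^t\psi(X_s)\,\rd s)$. The first step is to read linearity as an integration by parts
formula on the space of signal paths. For Poisson noise, a finite-dimensional form of the
resulting independence appears in the proof of Lemma~3.3 of Petrillo (2026), where it is
derived from moments.

\begin{proposition}
\label{p:fac}
The set $A$ is open, and $\bar\theta_t\in\tau_tJ$ for all $t$. Under $\QQ_t$ the variable $X_t$
has law $\pi_{\tau_t,\bar\theta_t}$ and is independent of the residual path
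$R^t_s=X_s-\kappa(t,s)X_t$, $0\leq s\leq t$.
\end{proposition}

\begin{proof}
Fix $t>0$ and a compact interval $B\subset(0,\infty)$ with $\nu(B)>0$. The function
$\Lambda(x)=\int_B\re^{xz}\nu(\rd z)$ is a diffeomorphism of $\RR$ onto $(0,\infty)$, and
$\Lambda'\leq C\Lambda$. For measurable $g:[0,t]\to[0,1]$, let $\Pi_g$ be the product of the
factors $1-g(s)$ over the times $s\leq t$ at which $\xi$ has a jump in $B$. Given the signal,
these jumps form a Poisson random measure of intensity $\re^{zX_s}\nu(\rd z)\,\rd s$, independent
of the rest of $\xi$. Weighting by $\Pi_g$ multiplies this intensity by $1-g(s)$. Hence
\begin{align}
\EE[\Pi_g\,|\,X]&=F_g:=\exp\Big(-\int_0^tg(s)\Lambda(X_s)\,\rd s\Big),\label{Fg}\\
\EE\Big[\Pi_g\int_0^tk(t,s)\,\rd\xi_s\,\Big|\,X\Big]
&=F_g\int_0^tk(t,s)\big[Y_s-g(s)\Lambda'(X_s)\big]\rd s .\nonumber
\end{align}
Let $D$ denote the derivative of a functional of $X$ in the direction $k(t,\cdot)$. Put
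\[
V=V(X)=\psi'(X_t)-\mu(t)-\int_0^tk(t,s)\psi'(X_s)\,\rd s .
\]
This equals $Y_t-\EE[\hat Y_t\,|\,X]$, and so is integrable. The identity
$\EE[Y_t\Pi_g]=\EE[\hat Y_t\Pi_g]$ becomes
\begin{equation}
\EE[VF]=\EE[DF]
\label{ibp}
\end{equation}
for $F=F_g$. For $F=F_{\zeta g}$ both sides are analytic in ${\rm Re}\,\zeta>0$, so (\ref{ibp})
holds for all bounded $g\geq0$. Moreover $DF_g$ is bounded uniformly in $g\geq0$. Let $g$
concentrate just to the left of times $s_1,\dots,s_n\in(0,t]$. Since $X_{s_i-}=X_{s_i}$ almost
surely, we obtain (\ref{ibp}) for polynomials in the variables $\exp(-\Lambda(X_{s_i}))$.
Polynomials are dense in $C^1([0,1]^n)$, so (\ref{ibp}) holds for all compactly supported $C^1$
functions of $(X_{s_1},\dots,X_{s_n})$.

Now $DR^t_s=0$ and $DX_t=1/\tau_t$. Consequently
\[
\EE\big[(\phi'(X_t)-\tau_tV\phi(X_t))\,H(R^t)\big]=0
\]
for $\phi\in C_c^1(\RR)$. This holds first for smooth cylinder functions $H$ of compact support,
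and then for all bounded measurable $H$. Letting $\phi$ run through a countable dense set, we
see that almost surely the conditional law $\varrho$ of $X_t$ given $R^t$ satisfies
$\varrho'=-\tau_tV\varrho$ in the sense of distributions on $\RR$. The right side is a finite
measure, so $\varrho$ has a density. The same equation then shows that this density is
absolutely continuous on $\RR$.

The density vanishes outside the open interval $O\subset A^\circ$ consisting of those $x$ for
which the path $R^t+x\kappa(t,\cdot)$ stays in a compact subset of $A^\circ$. On $O$ the
equation gives
\begin{equation}
\varrho(x)=C(R^t)\exp\Big(\bar\theta_tx-\tau_t\psi(x)
+\int_0^t\psi\big(R^t_s+x\kappa(t,s)\big)\,\rd s\Big),\qquad C(R^t)>0.
\label{cond}
\end{equation}
At a finite endpoint of $O$ this expression must tend to zero. The integral is nonnegative, so
$\psi(x)\to\infty$ there. It follows that $O=A^\circ=A$. On passing to $\QQ_t$ the integral in
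(\ref{cond}) cancels, and the joint law factorises as claimed. Since $\QQ_t$ is finite,
$\bar\theta_t\in\tau_tJ$. The assertion for $t=0$ follows by weak convergence as $t\downarrow0$.
\end{proof}

Given times $0<s_1<\dots<s_n\leq T$ and real numbers $z_i$, put
\[
\vartheta_t=\bar\theta_t+\sum_{s_i\leq t}\kappa(t,s_i)z_i,\qquad
L_t=\EE\exp\Big(\sum_{s_i\leq t}z_iX_{s_i}-\int_0^t\psi(X_s)\,\rd s\Big).
\]
We call a path $\vartheta$ \textit{admissible} if its values and left limits lie in $\tau_tJ$
for all $t\leq T$. Note that the $z_i$ need not be possible jumps of the noise. We write
$\dot\vartheta$ for the derivative of $\vartheta$ between the times $s_i$.

\begin{proposition}
\label{p:tr}
If $\vartheta$ is admissible, then
\begin{equation}
\ln L_T=K(\tau_T,\vartheta_T)-K(\tau_0,\bar\theta_0)
+\int_0^T\big[a_tK_\tau(\tau_t,\vartheta_t)-\dot\vartheta_tK_\theta(\tau_t,\vartheta_t)\big]\rd t .
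\label{transform}
\end{equation}
\end{proposition}

\begin{proof}
The sum $\sum_{s_i\leq t}z_iX_{s_i}$ is $(\vartheta_t-\bar\theta_t)X_t$ plus a function of
$R^t$. By Proposition~\ref{p:fac}, the weight defining $L_t$ therefore gives $X_t$ the law
$\pi_{\tau_t,\vartheta_t}$ after normalisation, whenever $L_t$ is finite. Thus at $s_i$ the
function $L$ is multiplied by $Z(\tau_{s_i},\vartheta_{s_i})/Z(\tau_{s_i},\vartheta_{s_i-})$.
Between these times $L$ is nonincreasing, and Tonelli's theorem gives
$\dot L=-\langle\psi\rangle L=K_\tau L$. Hence $\ln L_t-K(\tau_t,\vartheta_t)$ is finite and
continuous, and its derivative is the integrand in (\ref{transform}).
\end{proof}

The next step fails for Brownian noise. The idea is that a certain average of the local drift
of the signal obeys a law of large numbers. This is incompatible with the independence in
Proposition~\ref{p:fac} unless the kernel factorises.

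\begin{proposition}
\label{p:rig}
We have $\kappa(t,s)=\exp(-\int_s^tc_u\,\rd u)$, where $c_u=-\partial_1\kappa(u,u)$.
\end{proposition}

\begin{proof}
Fix $0\leq u<t$. Take a small $h>0$, put $T=u+h<t$, and choose $N$ distinct points
$u_j\in(u,T)$. Let $\epsilon>0$ be so small that the intervals $[u_j,u_j+\epsilon]$ are disjoint
and lie in $(u,T)$, and set
\[
W_j=\exp\big(\epsilon^{-1}[X_{u_j}-\kappa(u_j+\epsilon,u_j)X_{u_j+\epsilon}]\big).
\]
We compute the first and second moments of these variables from (\ref{transform}). In what
follows the $O$-terms are uniform in $h$, $N$ and $\epsilon$, and $o(1)$ refers to
$\epsilon\to0$.

A factor $W_j$ adds $\epsilon^{-1}\kappa(s,u_j)$ to $\vartheta_s$ for
$u_j\leq s<u_j+\epsilon$. At later times it adds
\[
\Delta_\epsilon(s,u_j)=\epsilon^{-1}\big[\kappa(s,u_j)
-\kappa(s,u_j+\epsilon)\,\kappa(u_j+\epsilon,u_j)\big].
\]
This vanishes at $s=u_j+\epsilon$, and its $s$-derivative is $O(1)$ because $\kappa\in C^2$. It
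is therefore $O(h)$ up to time $T$. For small $h$, the paths associated with $W_j$ and $W_iW_j$
are thus admissible. Compare (\ref{transform}) for such a path with (\ref{transform}) for
$\bar\theta$. The terminal term, and the part of the integral outside the one or two short
intervals involved, change by $O(h)$.

On the short interval belonging to a factor $W_j^n$, where $n=1$ or $2$, we have
\[
\vartheta_s/\tau_s=ny_j+O(1),\qquad \dot\vartheta_s=-nc_{u_j}/\epsilon+O(1),\qquad
y_j:=1/(\epsilon\tau_{u_j}).
\]
By Proposition~\ref{p:est}, this interval contributes $b_j(n)+o(1)$, where
\[
b_j(n)=nc_{u_j}I(ny_j)-\epsilon\,a_{u_j}\psi(I(ny_j)),\qquad b_j(2)-2b_j(1)=O(1).
\]
Set $\tilde W_j=\re^{-b_j(1)}W_j$. Under $\QQ_T$, the means of $\tilde W_j$ and of
$\tilde W_i\tilde W_j$ for $i\neq j$ are $1+O(h)+o(1)$, and the mean of $\tilde W_j^2$ is
$O(1)$. The average $S(X)=N^{-1}\sum_j\tilde W_j$ therefore satisfies
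\[
\EE^{\QQ_T}\big[(S-1)^2\big]\leq C(h+N^{-1})+o(1).
\]
Since $\psi\geq0$, we have $\QQ_t\leq C\,\QQ_T$ uniformly in $T\leq t$. We can thus choose a
sequence of such averages, with $h\to0$, $N\to\infty$ and $\epsilon\to0$, along which $S(X)\to1$
in $\QQ_t$-probability.

On the other hand, $W_j(X)=W_j(R^t)\exp(\Delta_\epsilon(t,u_j)X_t)$. Along our sequence
$\Delta_\epsilon(t,u_j)$ converges, uniformly in $j$, to
$\Delta=c_u\kappa(t,u)-\partial_2\kappa(t,u)$. Hence $S(R^t)\to\exp(-\Delta X_t)$ in
probability. But $X_t$ is nondegenerate and independent of $R^t$, so $\Delta=0$. Solving this
differential equation in $u$, with $\kappa(t,t)=1$, gives the result.
\end{proof}

It follows that $\theta_t=\tau_t\hat Y_t$ satisfies (\ref{theta}), with
$r_t=\rd\bar\theta_t/\rd t+c_t\bar\theta_t$. Thus the filter is a Kalman recursion, and
$\bar\theta$ is the solution of (\ref{theta}) with zero input. We write $\kappa_t=\kappa(t,0)$.

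\begin{proposition}
\label{p:str}
Under $\QQ_T$, the process $M_t=X_0-\kappa_tX_t$, $t\leq T$, is independent of $X_T$ and has
independent increments. For small $\zeta$,
\begin{equation}
\ln\EE^{\QQ_T}\big[\re^{\zeta(M_t-M_s)}\big]
=\int_s^t\big[G_u(\bar\theta_u+\kappa_u\zeta)-G_u(\bar\theta_u)\big]\rd u .
\label{cum}
\end{equation}
Each $G_t$ is of L\'evy-Khintchine type. The signal is Markov, and its law is determined by the
recursion.
\end{proposition}

\begin{proof}
In Proposition~\ref{p:tr} we now have $\vartheta_t=\bar\theta_t+\kappa_t\zeta_t$, where $\zeta$
is the step function with jumps $z_i/\kappa_{s_i}$. Since $\dot\vartheta=r-c\vartheta$, the
integrand in (\ref{transform}) is $G_t(\vartheta_t)$. Summing by parts, we obtain
\begin{equation}
\EE^{\QQ_T}\exp\Big(\kappa_T\zeta_TX_T+\int_0^T\zeta_{t-}\,\rd M_t\Big)
=\frac{Z(\tau_T,\vartheta_T)}{Z(\tau_T,\bar\theta_T)}
\exp\int_0^T\big[G_t(\vartheta_t)-G_t(\bar\theta_t)\big]\rd t .
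\label{joint}
\end{equation}
All sufficiently small step functions are allowed, including those with a jump at $T$. This
proves the independence assertions and (\ref{cum}).

As $M$ is continuous in probability, its increments are infinitely divisible (Sato 1999,
Theorem 9.1). Differentiate (\ref{cum}) twice in $\zeta$, divide by $t-s$, and let
$t\downarrow s$. We find that $G_s$ is of L\'evy-Khintchine type near $\bar\theta_s$, and hence,
by analyticity, on $\tau_sJ$. Finally, the relation
\begin{equation}
\kappa_tX_t=\kappa_TX_T+M_T-M_t
\label{back}
\end{equation}
determines the $\QQ_T$-law of the signal on $[0,T]$, and shows that past and future are
conditionally independent given $X_t$. Both conclusions carry over to $\PP$, whose density is
proportional to the multiplicative functional $\exp\int_0^T\psi(X_s)\,\rd s$.
\end{proof}

For many noise types the necessary condition just obtained is very restrictive.

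\begin{proposition}
\label{p:no}
Let $A$ be open, and suppose that the noise also has negative jumps, or that $q>0$. If
$G=aK_\tau+(c\theta-r)K_\theta$ is of L\'evy-Khintchine type for some $\tau>0$, then $a=c=r=0$.
\end{proposition}

\begin{proof}
Let $\sigma$ represent $G''$. By Proposition~\ref{p:est}, $G=O(\theta\ln\theta)$ as
$\theta\to\infty$, so $\sigma$ has no mass on $[0,\infty)$. If there are negative jumps, the
mirror image of this argument gives $\sigma=0$. Otherwise $J=\RR$ and $\psi''\geq q>0$. With
$w=x-I(\theta/\tau)$, we then have
$\tau q\langle w^2\rangle\leq\langle w(\tau\psi'-\theta)\rangle=1$ and $|I(y)|\leq|y|/q$, whence
$K_\theta=O(|\theta|)$ at infinity. Also $0\leq\psi\leq x\psi'$, so (\ref{parts}) gives
$K_\tau=O(\theta^2)$. Thus $G$ grows at most quadratically as $\theta\to-\infty$, and again
$\sigma=0$.

Hence $G=g_0+g_1\theta$. Multiplying by $Z$, using (\ref{parts}), and inverting the Laplace
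transform, we obtain
\[
-a\psi+c(\tau x\psi'-1)-rx=g_0+g_1\tau\psi'
\]
on $A$. Two differentiations give $\tau(cx-g_1)\psi'''=(a-2c\tau)\psi''$. Suppose that
$(c,g_1)\neq(0,0)$. Then on a subinterval $\psi''$ is either an exponential or a multiple of
$|x-x_1|^{-b}$, where $b\geq0$ because $\psi''$ is log-convex. By (\ref{sigma0}), $\sigma_0$ is
then a point mass, or is carried by one of the open half-lines. This is impossible, since
$\sigma_0$ charges both $(0,\infty)$ and $(-\infty,0]$. So $c=g_1=0$, and then $a=0$ and $r=0$.
\end{proof}

It remains to construct the signal when the noise is one-sided. Formula (\ref{back}) says how
to do so. The point to be proved is that the resulting measure has total mass one.

\begin{proposition}
\label{p:ex}
Let $A$ be open, let $q=0$, and let all jumps be positive. If each $G_t$ is of
L\'evy-Khintchine type, then the recursion is realised by a signal with posterior law
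$\pi_{\tau_t,\theta_t}$ and with $\EE|Y_t|$ locally bounded.
\end{proposition}

\begin{proof}
We first check that $\theta$ and $\bar\theta$ are admissible. If the noise has infinite
variation, then $J=\RR$. Otherwise, change the drift for a moment so that the noise is a
driftless subordinator. Then $J=(0,\infty)$, and $\psi(x)=o(|x|)$ as $x\to-\infty$. As
$\theta\downarrow0$ the mass of $\pi_{\tau,\theta}$ escapes to $-\infty$, so
$K_\theta\to-\infty$, $K_\tau=o(|K_\theta|)$, and $G_t/|K_\theta|\to r_t$. A convex function is
bounded below near $0$, so $r_t\geq0$. For any nondecreasing input, the solution of
(\ref{theta}) is therefore at least $\kappa_t\theta_0>0$. This covers both $\theta$ and
$\bar\theta$, since the zero input of the original normalisation is increasing in the new one.
We now return to the normalisation $\psi'(0)=0$.

Let $\{\xi_t\}$ be a fiducial process under $\PP_0$, and define
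\[
\Phi_t=\frac{Z(\tau_t,\theta_t)}{Z(\tau_0,\theta_0)}\exp\int_0^tG_s(\theta_s)\,\rd s .
\]
We claim that $\Phi$ is a martingale. The generator of $\xi$ multiplies $\re^{\theta x}$ by
$\psi(x)$, and so maps $Z$ to $-Z_\tau$. By It\^o's formula and (\ref{G}), $\Phi$ is a local
martingale. More generally, if $f$ has bounded first and second derivatives, the drift of
$\Phi_tf(\theta_t)$ is $\Phi_t{\mathcal L}_tf(\theta_t)$, where
\[
{\mathcal L}_tf(\theta)=\Big(\frac{\theta}{\tau_t}+r_t-c_t\theta\Big)f'(\theta)
+\int\big[f(\theta+z)-f(\theta)-zf'(\theta)\big]\langle\re^{zx}\rangle\,\nu(\rd z).
\]
Take $f\geq1$ smooth and equal to $|\theta|$ for $|\theta|\geq2$. The integral vanishes for
$\theta\geq2$. For $\theta\leq2$ it is bounded, locally uniformly in $t$, because
$\langle\re^{zx}\rangle$ increases with $\theta$ and
$\int(z\wedge z^2)\re^{zx}\nu(\rd z)\leq C+|\psi'(x)|$. Hence ${\mathcal L}_tf\leq Cf$ for
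$t\leq T$, and $\re^{-Ct}\Phi_tf(\theta_t)$ is a supermartingale there. Let $T_n$ be the first
time that $|\theta_t|\geq n$. The process $\Phi$ is bounded before $T_n\wedge T$ and integrable
at that time, so the stopped process is a martingale. Since
$\EE^{\PP_0}[\Phi_{T_n};T_n\leq T]\leq C/n$, we conclude that $\EE^{\PP_0}[\Phi_T]=1$. We also
see that $\EE^{\PP_0}[\Phi_T|\theta_T|]$ is locally bounded in $T$.

Now define $\QQ_T$ by letting $X_T$ have law $\pi_{\tau_T,\bar\theta_T}$, letting $M$ be an
independent c\`adl\`ag process with independent increments given by (\ref{cum}), and using
(\ref{back}). Such a process exists by the hypothesis on $G$ (Sato 1999, Theorems 9.7 and 11.5).
It is a semimartingale, since its mean is $C^1$. Formula (\ref{joint}) holds for admissible step
functions. It extends by uniform approximation to c\`adl\`ag $\zeta$ with admissible
$\vartheta$; uniform integrability holds because $(1+\epsilon)\zeta$ is still admissible for
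small $\epsilon$.

Take $\xi$ independent of $X$, and put $\zeta_t=\int_0^t\kappa_s^{-1}\rd\xi_s$, so that
$\vartheta=\theta$. As $[M,\xi]=0$, the exponent on the left of (\ref{joint}) equals
$\int_0^TX_{t-}\,\rd\xi_t$. Let $\bar\Phi_T$ be the value of $\Phi_T$ for the path $\bar\theta$.
For $\phi\geq0$ we obtain
\begin{equation}
\bar\Phi_T\,\EE^{\QQ_T\otimes\PP_0}\Big[\phi(X_T)\exp\int_0^TX_{t-}\,\rd\xi_t\,\Big|\,\xi\Big]
=\Phi_T\int\phi\;\rd\pi_{\tau_T,\theta_T}.
\label{bayes}
\end{equation}
Set $\phi=1$ and take expectations, integrating first over $\xi$ on the left. This shows that
\[
\PP_T=\bar\Phi_T\exp\Big(\int_0^T\psi(X_t)\,\rd t\Big)\,\QQ_T
\]
is a probability measure. In particular, the paths lie in the closure of $A$. If
$A=(-\infty,x_0)$ with $x_0$ finite, the independence of $X_T$ and $R^T$ then gives
$R^T_s+\kappa(T,s)x_0\leq x_0$ for all $s$. Hence $X_s\leq x_0-\kappa(T,s)(x_0-X_T)$, and each
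path stays in a compact subset of $A$.

By (\ref{rho}) and (\ref{bayes}), the information process associated with $\PP_T$ has law
$\Phi_T\PP_0$, and the posterior law of $X_T$ is $\pi_{\tau_T,\theta_T}$. The laws $\Phi_T\PP_0$
are consistent in $T$. By (\ref{Fg}) they determine the laws $\PP_T$, which are therefore
consistent too, and define a process on $[0,\infty)$. The average of the positive part of
$\psi'$ increases with $\theta$, and that of the negative part decreases. Thus (\ref{parts})
gives $\langle|\psi'|\rangle\leq C+|\theta|/\tau$. It follows that $\EE|Y_T|$ is locally bounded,
and that $\hat Y_T=\theta_T/\tau_T$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:1} and \ref{th:2}.]
Propositions~\ref{p:fac}, \ref{p:rig} and \ref{p:str} give the openness of $A$, assertion (i),
the necessity in (ii), uniqueness, and the Markov property. Under the hypotheses of
Theorem~\ref{th:2}, Proposition~\ref{p:no} shows that the criterion holds only if
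$a=c=r=0$. Then $M=0$ and $\kappa=1$, so the signal is constant. Conversely, by the Bayes
formula, a constant signal with law $\pi_{\tau_0,\theta_0}$ has posterior law
$\pi_{\tau_0+t,\theta_0+\xi_t}$, and realises this recursion. For all other noise types,
sufficiency and the form of the posterior follow from Proposition~\ref{p:ex}.

For the martingale assertion, take $g$ supported in $[0,s]$. For $u\geq s$ we have
$\EE[\hat Y_u\Pi_g]=\EE[Y_uF_g]$. Conditioning on $X$ therefore shows that
$\Pi_g\int_s^t\tau_u^{-1}(\rd\xi_u-\hat Y_u\,\rd u)$ has mean zero. By (\ref{kalman}), the
variable $Y_t-Y_s-\int_s^t(\alpha_u-\beta_uY_u)\,\rd u$ is orthogonal to $F_g$. This extends to
all bounded $g\geq0$ by analyticity. These $F_g$ form a multiplicative class generating the
history of the signal up to time $s$, and the assertion follows.
\end{proof}

The construction also solves the smoothing problem. The weight in (\ref{bayes}) is an Esscher
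transformation of $X_T$ and $M$. Thus, given ${\mathcal F}_T$, the whole path of the signal is
described by (\ref{back}), where $X_T$ has law $\pi_{\tau_T,\theta_T}$, and $M$ is an independent
process with independent increments given by (\ref{cum}) with $\theta$ in place of $\bar\theta$.

\section{Examples of linear filters}
\label{sec:4}

\noindent From now on subordinators are taken to have zero drift, so that $J=(0,\infty)$ when
$A$ is open. Suppose that $K_{\theta\theta}$ and $K_{\tau\theta\theta}$ are the Laplace
transforms of $y\ell(y)$ and $y\ell_1(y)$ on $y>0$. In each of the cases where we use this
representation, $\ell$ is smooth and $y^2\ell(y)\to0$ at the origin, and an integration by parts
gives
\begin{equation}
G''(\theta)=\int_0^\infty\re^{-\theta y}\,y\,\big[a\ell_1(y)-cy\ell'(y)+ry\ell(y)\big]\rd y .
\label{test}
\end{equation}
The criterion of Theorem~\ref{th:1} is then that the bracket should be nonnegative.

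\vspace{0.3cm}
\noindent{\bf Example 1: Brownian information}. Theorem~\ref{th:1} does not apply here, since
Gaussian signals of any order have linear filters. The criterion is nevertheless a familiar
one. For $\psi(x)=\frac12x^2$ we find $G_t''=(1-\dot\tau_t+2\beta_t\tau_t)/\tau_t^2$. With
$P=1/\tau$ this reads $\dot P=G''-2\beta P-P^2$. This is the Riccati equation of Kalman and
Bucy, with $G''$ as the variance rate of the noise that drives the signal.

\vspace{0.3cm}
\noindent{\bf Example 2: Poisson information}. For $\psi(x)=m(\re^x-1)$ we have
$K=\ln\Gamma(\theta)-\theta\ln(m\tau)+m\tau$, so $\ell=(1-\re^{-y})^{-1}$ and $\ell_1=0$. A
recursion is realised exactly when $c_t\geq0$ and $r_t\geq0$. With constant coefficients, $\xi$
is a Hawkes process with kernel $\tau^{-1}\re^{-ct}$, in agreement with Petrillo (2026).

\vspace{0.3cm}
\noindent{\bf Example 3: Gamma information}. For $\psi(x)=-m\ln(1-x)$, put $n=m\tau+1$. Then
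$K=\theta+\ln\Gamma(n)-n\ln\theta$, so $\ell=n$ and $\ell_1=m$. The linear filters for gamma
noise are thus precisely the Kalman recursions with
\[
\dot\tau_t\leq1\quad{\rm and}\quad\alpha_t\geq0 .
\]
The filter found by Brody \textit{et al}.~(2013) is the case $\dot\tau=1$, $\alpha=\beta=0$. The
case $\dot\tau=\alpha=\beta=0$ is exponential smoothing,
\begin{equation}
\hat Y_t=\re^{-t/\tau}\hat Y_0+\frac1\tau\int_0^t\re^{-(t-s)/\tau}\,\rd\xi_s ,
\label{ewma}
\end{equation}
which is therefore the exact conditional expectation for a unique signal law. For this signal
the rate $\{Y_t\}$ is a positive martingale.

\vspace{0.3cm}
\noindent{\bf Example 4: Negative binomial information}. Let
$\psi(x)=m\ln[(1-b)/(1-b\re^x)]$ with $0<b<1$. Then
$Z=(1-b)^{-m\tau}b^{-\theta}\,\Gamma(\theta)\Gamma(n)/\Gamma(\theta+n)$, where again
$n=m\tau+1$. Hence $\ell=(1-\re^{-ny})/(1-\re^{-y})$, which decreases in $y$ and increases in
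$\tau$. Since $\ell_1=\partial\ell/\partial\tau$, every recursion with
\begin{equation}
\dot\tau_t\leq1,\qquad\alpha_t\geq0,\qquad\beta_t\geq0
\label{cone}
\end{equation}
is realised. This includes (\ref{ewma}) for every $\tau>0$.

\vspace{0.3cm}
\noindent{\bf Example 5: Compound Poisson-gamma information}. Let
$\nu(\rd z)=mz^{p-1}\re^{-\lambda z}\rd z$ on $z>0$, with $p>0$. Up to an additive constant,
$\psi(x)=m\Gamma(p)(\lambda-x)^{-p}$. An integration by parts shows that
$\theta\re^{-\lambda\theta}Z$ is proportional to the Laplace transform of
$(m\Gamma(p)\tau)^{1/p}U$, where $U$ has the Fr\'echet distribution function $\exp(-u^{-p})$.
Every Fr\'echet law is self-decomposable (Bosch \& Simon 2013). That is, it is infinitely
divisible with a L\'evy density $\ell_U(y)/y$, where $\ell_U$ is nonincreasing. Therefore
\begin{equation}
\ell(y)=1+\ell_U\big((m\Gamma(p)\tau)^{-1/p}y\big).
\label{frechet}
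\end{equation}
This function is smooth, by (\ref{hankel}) below. It is nonincreasing in $y$ and nondecreasing
in $\tau$, so again every recursion satisfying (\ref{cone}) is realised.

\vspace{0.3cm}
\noindent{\bf Example 6: Two-sided and inverse Gaussian information}. Variance gamma and Meixner
noise have open domains and jumps of both signs. By Theorem~\ref{th:2}, they admit linear
filters for constant signals only. The same is true of the sum of a Brownian motion and a
Poisson process, although each summand has Kalman filters of its own. For inverse Gaussian and
normal inverse Gaussian noise, $\psi$ is finite at an endpoint of $A$, so there is no linear
filter at all.

\vspace{0.3cm}
\noindent{\bf Example 7: Tempered information}. The existence of Kalman filters does not depend
on special formulae. Call a noise type \textit{tempered} if $\nu\neq0$ has a density $\nu(z)$
with $|z|\nu(z)$ bounded, and if on each half-line this density either vanishes identically or
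satisfies
\[
\nu(z)\sim m|z|^{p-1}\re^{-\lambda|z|}\qquad(|z|\to\infty).
\]
Here $m>0$, $\lambda>0$ and $p\in\RR$ may depend on the half-line. A Brownian part is allowed.

\begin{theorem}
\label{th:3}
A tempered noise type admits a signal that is not constant in time and has a linear filter if
and only if it has no Brownian part, its jumps are of one sign, and $p\geq0$. In that case,
normalise the noise to be a driftless subordinator. For every sufficiently small $\tau>0$ and
every $\beta\geq0$, the Kalman recursion with constant coefficients is then realised for all
sufficiently large $\alpha$.
\end{theorem}

\begin{proof}
If $p<0$ then $A$ is not open. Necessity thus follows from Theorems~\ref{th:1} and \ref{th:2}.
For sufficiency put $u=\lambda-x$ and $\varphi(u)=\psi(\lambda-u)$. On each sector
$|\arg u|\leq\omega<\pi/2$, the function
\begin{equation}
-u\varphi'(u)=u\int_0^\infty\re^{-uz}\,z\re^{\lambda z}\nu(z)\,\rd z
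\label{tail}
\end{equation}
is $O(1+|u|^{-p})$, and is asymptotic to $m\Gamma(p+1)u^{-p}$ as $u\to0$.

Let $b=p/(1+p)$ and $\Sigma=\{\theta\neq0:|\arg\theta|\leq\pi/2+\delta\}$. We continue
\[
\tilde Z(\theta)=\re^{-\lambda\theta}Z=\int_0^\infty\re^{-\theta u-\tau\varphi(u)}\,\rd u
\]
analytically to $\Sigma$ by integrating along the ray $\arg u=-(\arg\theta)/(1+p)$ if $p>0$, and
along $\arg u=-\frac12\arg\theta$ if $p=0$. For small $\delta$, the arguments of $u$, $\theta u$
and $u^{-p}$ then lie in a compact subinterval of $(-\pi/2,\pi/2)$. We keep the notation
$\langle\,\cdot\,\rangle$ for the resulting complex averages, so that
$\lambda-K_\theta=\langle u\rangle$ and $-K_{\tau\theta}=\partial_\theta\langle\varphi\rangle$.

We use the following standard inversion. If $H$ is analytic on $\Sigma$ and
$|\theta H|\leq N(1+|\theta|^b)$, then $H$ is the Laplace transform of
\begin{equation}
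h(y)=\frac{1}{2\pi\ri\,y}\int\re^{\zeta}H(\zeta/y)\,\rd\zeta .
\label{hankel}
\end{equation}
The contour follows the two edges of $\Sigma$, joined by an arc of the unit circle. It follows
that $|h|+|yh'|\leq CN(1+y^{-b})$. If also $\theta H\sim h_0\theta^b$ at infinity, then by
dominated convergence $y^bh\to h_0/\Gamma(1-b)$ and $y^{1+b}h'\to-bh_0/\Gamma(1-b)$ as $y\to0$.

We claim that for small $\delta$ and all sufficiently small $\tau$:
\begin{itemize}
\item[(a)] $\tilde Z$ has no zeros in $\Sigma$, and $\theta\langle u\rangle$ and
$\theta\,\partial_\theta\langle\varphi\rangle$ are $O(1+|\theta|^b)$ on $\Sigma$ and asymptotic
at infinity to positive multiples of $\theta^b$;
\item[(b)] the inverse transform $\ell$ of $\langle u\rangle$ satisfies $\inf\ell>0$.
\end{itemize}
Granting this, (\ref{test}) holds with $\ell_1$ the inverse transform of
$\partial_\theta\langle\varphi\rangle$, and with $a=1$ and $c=\beta+1/\tau>0$. By (a), the
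function $\ell_1-cy\ell'$ is positive on some interval $(0,y_0)$ and bounded on $[y_0,\infty)$.
By (b), the bracket in (\ref{test}) is then positive once $r=\tau\alpha$ is large.
Theorem~\ref{th:1} supplies the signal. It is not constant, because in (\ref{back}) the variable
$M_T$ is nondegenerate and independent of $X_T$.

To prove the claim when $p=0$, note that (\ref{tail}) gives
$|\varphi(u)-\varphi(1/|\theta|)|\leq C(1+|\ln|\theta u||)$. Use $\theta u$ as the variable of
integration. As $\tau\to0$, both $\theta\re^{\tau\varphi(1/|\theta|)}\tilde Z$ and
$\theta\langle u\rangle$ tend to $1$ uniformly on $\Sigma$. This excludes zeros, and by
(\ref{hankel}) it gives $\ell\to1$ uniformly. The same bound shows that
\begin{equation}
\theta\,\partial_\theta\langle\varphi\rangle
=-{\rm Cov}\big(\theta u,\ \varphi(u)-\varphi(1/|\theta|)\big)
\label{cov}
\end{equation}
is bounded. For fixed $\tau$ and $|\theta|\to\infty$, we have
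$\varphi(u)-\varphi(1/|\theta|)+m\ln(|\theta|u)\to0$ at each fixed value of $|\theta u|$. The
averages therefore converge to those for gamma noise. Thus
$\theta\langle u\rangle\to1+m\tau$ and $\theta\,\partial_\theta\langle\varphi\rangle\to m$.

When $p>0$, measure $u$ in units of $(m\Gamma(p)\tau)^{1/p}$, which merely rescales $\theta$ and
$y$. Then $\tau\varphi(u)=u^{-p}+e(u)$, where by (\ref{tail})
\begin{equation}
|ue'(u)|\leq\epsilon\,(1+|u|^{-p}),\qquad\epsilon=\epsilon(\tau)\to0\quad(\tau\to0).
\label{pert}
\end{equation}
For fixed $\tau$ we also have $ue'(u)=o(|u|^{-p})$ as $u\to0$. We compare with the case $e=0$
of Example~5, which we mark by a subscript zero.

For large $|\theta|$, substitute $u=\theta^{b-1}v$. Up to an additive constant the exponent
becomes $-\theta^bf(v)$, where
\[
f(v)=v+v^{-p}+\tilde e(v),\qquad \tilde e(1)=0,\qquad
|v\tilde e'(v)|\leq\epsilon\,(1+|v|^{-p})
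\]
in a sector about the positive axis. The function $f_0(v)=v+v^{-p}$ has a unique, nondegenerate
minimum at $v_0=p^{1/(1+p)}$. For small $\epsilon$, therefore, $f$ has a critical point
$v_*=v_0+O(\epsilon)$. Taylor's formula near $\varrho=1$, together with the bound on $\tilde e$
elsewhere, gives
\[
f(\varrho v_*)-f(v_*)=(1+O(\epsilon))\,\big[f_0(\varrho v_0)-f_0(v_0)\big]
\]
uniformly in $\varrho>0$. Since $\arg\theta^b$ stays away from $\pm\pi/2$, Laplace's method
applies uniformly on the ray through $v_*$. It shows that $\tilde Z\neq0$ for large $|\theta|$,
and that
\begin{equation}
\theta\langle u\rangle=\theta^b(v_*+o(1))\qquad(|\theta|\to\infty),
\label{saddle}
\end{equation}
uniformly in small $\epsilon$. For fixed $\tau$, the constant in the bound on $\tilde e$ can be
taken to tend to zero as $|\theta|\to\infty$. Hence $v_*\to v_0$, and likewise
$\tau\langle\varphi\rangle\sim v_0^{-p}\theta^b$. By Cauchy's formula the last relation can be
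differentiated, after a reduction of $\delta$.

The function $\theta\tilde Z_0$ is continuous on $\Sigma\cup\{0\}$. It has no zeros for
${\rm Re}\,\theta\geq0$, being the transform of an infinitely divisible law, and none for large
$|\theta|$. Reducing $\delta$, we may assume that it has none at all. On any bounded part of
$\Sigma$, (\ref{pert}) gives
\[
|e(u)-e(1/|\theta|)|\leq C\epsilon\,\big(1+|\ln|\theta u||+|u|^{-p}\big).
\]
It follows that $\theta\re^{e(1/|\theta|)}\tilde Z=\theta\tilde Z_0+O(\epsilon)$ and
$\theta\langle u\rangle=\theta\langle u\rangle_0+O(\epsilon)$ there, and that (\ref{cov}) is
bounded there. This completes the proof of (a).

Combining the last estimates with (\ref{saddle}), we find that
$\theta(\langle u\rangle-\langle u\rangle_0)/(1+|\theta|^b)\to0$ uniformly on $\Sigma$ as
$\tau\to0$. By (\ref{hankel}), $(\ell-\ell_0)/(1+y^{-b})\to0$ uniformly. Now $\ell_0\geq1$ by
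(\ref{frechet}), and $y^b\ell_0$ has a positive limit at the origin. Hence
$\ell\geq\frac12\ell_0\geq\frac12$ for small $\tau$, which proves (b).
\end{proof}

\noindent{\bf Example 8: A subordinator with too many small jumps}. The bound on $|z|\nu(z)$
cannot simply be dropped from Theorem~\ref{th:3}. Take
\[
\psi(1-u)=1-u^\gamma-\ln u,\qquad \tfrac12<\gamma<1 .
\]
This is the sum of a gamma process and a tempered stable subordinator, and its tail has $p=0$.
We show that only constant signals have linear filters.

Integration by parts gives $\theta\langle u\rangle=\tau+1+\tau\gamma\langle u^\gamma\rangle$.
Hence, as $\theta\downarrow0$,
\[
G=r\langle u\rangle+\Big(\frac{a}{\tau\gamma}-c\Big)\theta\langle u\rangle
+a\langle\ln u\rangle+O(1).
\]
By Laplace's method, $\langle u\rangle\sim(\tau\gamma/\theta)^{1/(1-\gamma)}$ and
$\langle\ln u\rangle\sim\ln\langle u\rangle$. Suppose that $G$ is of L\'evy-Khintchine type and
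$(a,c,r)\neq0$. Then $G$ is unbounded at the origin, with at most polynomial growth. The same
holds for $G''$, which is decreasing by the first step in the proof of Proposition~\ref{p:no}.
There is thus a sequence $\theta_n\downarrow0$ with $G''(\theta_n/2)\leq CG''(\theta_n)$. The
analytic functions $G''(\theta_n\zeta)/G''(\theta_n)$ are uniformly bounded on
${\rm Re}\,\zeta>\frac12$, and equal $1$ at $\zeta=1$.

Now choose $\phi\in(\pi/(2\gamma),\pi)$, and a ray on which $\phi-\pi/2<\arg\theta<\pi/2$. For
such $\theta$ we may rotate the contour in
$Z=\re^{\theta-\tau}\int u^\tau\exp(\tau u^\gamma-\theta u)\,\rd u$ to $\arg u=-\phi$, where
${\rm Re}\,u^\gamma<0$. As $\theta\to0$ on the ray, $Z$, $Z_\tau$ and their $\theta$-derivatives
remain bounded, while
\[
|Z|\to\re^{-\tau}\gamma^{-1}\,\tau^{-(\tau+1)/\gamma}\,\Gamma\big((\tau+1)/\gamma\big)>0 .
\]
So $G''$ is bounded near the origin on this ray, and the functions above tend to zero on a
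half-line. This contradicts Vitali's theorem. Hence $a=c=r=0$, and the signal is constant.

\vspace{0.3cm}
We end by noting what remains open. Theorem~\ref{th:1} gives a necessary and sufficient test
for every noise type with jumps, but outside the tempered class we have not reduced the
existence of a moving signal to a condition that can be read off from a one-sided L\'evy
measure. In particular, we do not know whether any one-sided pure-jump noise of infinite
variation admits a moving signal with a linear filter. Example~8 shows that small jumps matter.
Vector-valued noise, and kernels less regular than $C^2$, are not treated here.

\vspace{0.5cm}
\noindent{\bf References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}}
\small
\item Ahn, J.~Y., Jeong, H., Lu, Y. \& W\"uthrich, M.~V. 2023 A classification of
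observation-driven state-space count models for panel data. arXiv:2308.16058.
\item Bather, J.~A. 1965 Invariant conditional distributions. \textit{Ann. Math. Statist.}
{\bf 36}, 829--846.
\item Bosch, P. \& Simon, T. 2013 On the self-decomposability of the Fr\'echet distribution.
\textit{Indag. Math.} {\bf 24}, 626--636. arXiv:1302.3097.
\item Brody, D.~C., Hughston, L.~P. \& Yang, X. 2013 Signal processing with L\'evy information.
\textit{Proc. R. Soc. A} {\bf 469}, 20120433. arXiv:1207.4028.
\item Diaconis, P. \& Ylvisaker, D. 1979 Conjugate priors for exponential families.
\textit{Ann. Statist.} {\bf 7}, 269--281.
\item Hansen, P.~R. \& Tong, C. 2026 Tweedie's formula and score-driven updating.
arXiv:2605.15902.
\item Harvey, A.~C. \& Fernandes, C. 1989 Time series models for count or qualitative
observations. \textit{J. Bus. Econ. Statist.} {\bf 7}, 407--417.
\item Jewell, W.~S. 1974 Credible means are exact Bayesian for exponential families.
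\textit{ASTIN Bull.} {\bf 8}, 77--90.
\item Kalman, R.~E. \& Bucy, R.~S. 1961 New results in linear filtering and prediction theory.
\textit{J. Basic Eng.} {\bf 83}, 95--108.
\item Muth, J.~F. 1960 Optimal properties of exponentially weighted forecasts.
\textit{J. Amer. Statist. Assoc.} {\bf 55}, 299--306.
\item Petrillo, G. 2026 When is a Hawkes process a Cox process? arXiv:2612.26908.
\item Runggaldier, W.~J. \& Spizzichino, F. 2001 Sufficient conditions for finite
dimensionality of filters in discrete time: a Laplace transform-based approach.
\textit{Bernoulli} {\bf 7}, 211--221.
\item Sato, K. 1999 \textit{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge
University Press.
\item Shephard, N. 1994 Local scale models: state space alternative to integrated GARCH
processes. \textit{J. Econometrics} {\bf 60}, 181--202.
\item Smith, J.~Q. 1979 A generalization of the Bayesian steady forecasting model.
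\textit{J. R. Statist. Soc. B} {\bf 41}, 375--387.
\item Smith, R.~L. \& Miller, J.~E. 1986 A non-Gaussian state space model and application to
prediction of records. \textit{J. R. Statist. Soc. B} {\bf 48}, 79--88.
\item Widder, D.~V. 1941 \textit{The Laplace Transform}. Princeton University Press.
\item Wiener, N. 1949 \textit{Extrapolation, Interpolation, and Smoothing of Stationary Time
Series}. Wiley.
\end{list}

\end{document}
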